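\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}

\begin{document}

\title{Learning sparse quantum states from single-qubit measurements\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-qubit state is $s$-sparse if some product basis, unknown to the learner, leaves at most $s$ nonzero entries in its density matrix. Lee, Jiang, and Sharma showed that polynomially many single-qubit measurements determine such a state to trace distance $\eps$. Their classical runtime is $(ns/\eps)^{O(n)}$, and a polynomial runtime was known only for constant $s$. We give an algorithm whose sample complexity and classical runtime are both $\poly(n,s,1/\eps)$. It needs neither entangling gates nor feed-forward, and it outputs a matrix product purification of bond dimension at most $s$. We also determine the cost of requiring the output to be $s$-sparse itself. This can be done in time $(ns/\eps)^{O(\log s)}$, and under the randomized exponential time hypothesis it cannot be done in time $n^{o(\log n)}$, even for $s,1/\eps\le n$. If the local bases come from a fixed finite set, we find an $s$-sparse output in polynomial time, where the previous bound was quasipolynomial.
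\end{abstract}

\tableofcontents

\section{Introduction}

Tomography of a general $n$-qubit state consumes exponentially many copies~\cite{Haah,OW}, so efficient learning requires a structural promise. The measurements matter as well. A protocol that only rotates and reads out individual qubits asks much less of a device than one that applies entangling gates to the state being characterized.

This paper concerns the promise of sparsity. A state $\rho$ is \emph{$s$-sparse} if there is a product basis $B=(B_1,\dots,B_n)$ in which its matrix $[\rho]_B$ has at most $s$ nonzero entries. Locally rotated GHZ and W states are examples. With entangling gates, such states can be learned in polynomial time by matrix product state (MPS) tomography~\cite{Cramer}. If the basis is also known, Sen~\cite{Sen} obtains nearly optimal sample complexity.

Lee, Jiang, and Sharma~\cite{LJS} studied the problem with an unknown basis and single-qubit measurements, and to our knowledge theirs are the best bounds in this setting. Their first algorithm takes $2^{O(s\log^2s)}(n/\eps)^{O(s)}$ copies and time. Their second takes polynomially many copies but $(ns/\eps)^{O(n)}$ time, which drops to $n^{O(\log s)}/\eps^4$ if every $B_i$ lies in a known fixed finite set. For arbitrary local bases and $s=n$, both runtimes exceed the cost of writing down the full density matrix.

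The expensive part is the search for the basis. A natural first step would be to look for a product state with large fidelity, since some vector of $B$ has fidelity at least $1/s$ with $\rho$. At that accuracy, however, the bounds for the product-state learners of Refs.~\cite{Bakshi,Bao} are exponential in a power of $s$. The following question therefore remained open:
\begin{quote}
\centering\emph{Do single-qubit measurements suffice to learn polynomially sparse states\\ in polynomial time?}
\end{quote}

\subsection{Results}

We show that they do, with no restriction on the local bases. An \emph{MPS purification} of a state is an MPS on the $n$ qubits followed by one ancilla site, whose marginal on the qubits is that state. At bond dimension $s$ it is described by $O(ns^2)$ numbers.

\begin{theorem}[Algorithm A, Theorem~\ref{thm:A}]\label{thm:introA}
Every $s$-sparse $n$-qubit state can be learned to trace distance $\eps$, with high probability, by single-qubit measurements on $\poly(n,s,1/\eps)$ copies and $\poly(n,s,1/\eps)$ classical time. The output is a density matrix, given by an MPS purification of bond dimension at most $s$.
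\end{theorem}

The algorithms of Ref.~\cite{LJS} return a product basis together with a matrix that has at most $s$ nonzero entries. We call a learner with this output format \emph{proper}. For proper learning we reduce the exponent from $O(s)$ to $O(\log s)$.

\begin{theorem}[Algorithm B, Theorem~\ref{thm:B}]\label{thm:introB}
Every $s$-sparse state can be properly learned by single-qubit measurements with $(ns/\eps)^{O(\log s)}$ copies and classical time.
\end{theorem}

For a finite set of local bases, such as the three Pauli eigenbases, we remove the quasipolynomial overhead.

\begin{theorem}[Algorithm C, Theorem~\ref{thm:C}]
Fix a finite set $\mathcal A$ of single-qubit bases. Every state that is $s$-sparse in some basis in $\mathcal A^n$ can be properly learned by single-qubit measurements with $\poly(n,s,1/\eps)$ copies and classical time.
\end{theorem}

Finally, under the randomized exponential time hypothesis (ETH), the exponent in Theorem~\ref{thm:introB} is optimal up to a constant factor. In particular, Theorem~\ref{thm:introA} cannot be made proper.

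\begin{theorem}[Lower bound, Theorem~\ref{thm:hard}]
Under randomized ETH, no proper learner using single-qubit measurements runs in time $n^{o(\log n)}$ for arbitrary product bases and all $s,1/\eps\le n$.
\end{theorem}

Table~\ref{tab} compares these bounds with the earlier ones.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Local bases}&\textbf{Result}&\textbf{Copies}&\textbf{Classical runtime}&\textbf{Output}\\
\midrule
Arbitrary&\cite[Thm.~5.1]{LJS}&$2^{O(s\log^2s)}(n/\eps)^{O(s)}$&$2^{O(s\log^2s)}(n/\eps)^{O(s)}$&proper\\
&\cite[Thm.~6.1]{LJS}&$\widetilde O(n^6s^{12}/\eps^4)$&$(ns/\eps)^{O(n)}$&proper\\
&Algorithm A&$\poly(n,s,1/\eps)$&$\poly(n,s,1/\eps)$&MPS\\
&Algorithm B&$(ns/\eps)^{O(\log s)}$&$(ns/\eps)^{O(\log s)}$&proper\\
&Lower bound (ETH)&&not $n^{o(\log n)}$ for $s,1/\eps\le n$&proper\\
\midrule
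Fixed finite set&\cite[Thm.~6.2]{LJS}&$\widetilde O(n^6s^{12}/\eps^4)$&$n^{O(\log s)}/\eps^4$&proper\\
&Algorithm C&$\poly(n,s,1/\eps)$&$\poly(n,s,1/\eps)$&proper\\
\bottomrule
\end{tabular}
\caption{Learning $s$-sparse states from single-qubit measurements with constant failure probability.}
\label{tab}
\end{table}

\subsection{Discussion}

Our measurement model is that of Ref.~\cite{LJS}. The product basis for a copy may depend on the outcomes from earlier copies, but it is fixed before any qubit of that copy is measured. The analysis of Algorithm~A involves a measurement that adapts from qubit to qubit, but the algorithm never performs it. It only follows the likely branches of that measurement, by postselecting classical data.

Algorithm~A needs slightly less than sparsity. It suffices that $\rho$ be supported on the span of $s$ vectors of a product basis, even if all $s^2$ entries of that block are nonzero.

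Our improvements concern runtime. The polynomials in Algorithms~A and~C have very large degree, which we have not tried to optimize, and we do not improve the copy bound $\widetilde O(n^6s^{12}/\eps^4)$ of Ref.~\cite{LJS}. We leave two questions open. Can the runtime of Algorithm~B be achieved with polynomially many copies? Can a polynomial-time learner output an operator that is $\poly(s/\eps)$-sparse in a product basis?

Section~\ref{sec:overview} describes the ideas and their origins. Sections~\ref{sec:prelim} and~\ref{sec:entry} collect the common tools. Sections~\ref{sec:A}, \ref{sec:B}, and~\ref{sec:C} treat the three algorithms, and Section~\ref{sec:hard} proves the lower bound.

\section{Technical overview}\label{sec:overview}

We use one quantum subroutine from Ref.~\cite{LJS}, selected-entry tomography, which estimates any one entry of $\rho$ in a known product basis. The task is to decide which bases and entries to ask for.

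\subsection{Algorithm A: a heavy product state}

Algorithm~A settles for a rough approximation of $B$. Imagine measuring the qubits in order. If the conditional state of the next qubit is fairly pure, measure it in its eigenbasis. Otherwise, measure it in a random Pauli basis. We show that the entropy of each outcome is at most a constant times the resulting drop in the entropy of the unmeasured qubits \emph{in the hidden basis}. The latter starts at no more than $\ln s$, so the whole outcome sequence has entropy $O(\log s)$, and some sequence has probability $s^{-O(1)}$. We find it by keeping all likely prefixes, as in the Kushilevitz--Mansour algorithm~\cite{KM}. Combining informationally complete measurements with an entropy chain rule is familiar from the work of Brand\~ao and Harrow~\cite{BH}. Here we need a comparison that stays multiplicative for nearly pure qubits.

The resulting product state determines a basis $C$ whose angles to $B$ satisfy $\sum_i\varphi_i^2=O(\log s)$. This does not make $\rho$ approximately sparse in $C$. For instance, after rotating each qubit of $\ket{0^n}$ by $n^{-1/2}$, superpolynomially many strings are needed to capture probability $1-1/n$. We prove a weaker property: \emph{every} vector that is $s$-sparse in $B$ has a coordinate of relative size $s^{-O(1)}$ in $C$. The proof adapts ideas from noisy population recovery~\cite{LZ,DST}, where the support is split into near and far points and the near points are cancelled by inclusion--exclusion.

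This property applies to the range of the marginal on the first $k$ qubits, for every $k$. It implies that the entries indexed by likely prefixes determine the entire state, including the tail that we never observe. The reconstruction is a form of tensor-train cross approximation~\cite{OT}, which was applied to tomography in Ref.~\cite{Lidiak} and analyzed under noise in Ref.~\cite{Qin}. We regularize it with ridge projectors, a standard device also used for state learning in Ref.~\cite{AD}. Each step then acts as a contraction on a purification of $\rho$, so the errors of the $n$ steps only add.

\subsection{Algorithm B: isolation}

In any set of $s$ strings, some string is singled out by $\log_2s$ of its bits. This halving argument underlies partial identification~\cite{WY}. If we knew the bases of those qubits, postselecting on them would leave a product state, whose factors reveal all the other bases. We can afford to guess these few bases, but the isolated string may be so light that a small error in the guess lets heavier strings through. A weighted halving argument shows that $O(\log s\cdot\log(ns/\eps))$ guessed bits suffice in total. As in the first algorithm of Ref.~\cite{LJS}, we then test every candidate basis.

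\subsection{Algorithm C: entropy-guided search}

For a finite set $\mathcal A$, rounding the rough basis from Algorithm~A leaves only $O(\log s)$ wrong qubits. Ref.~\cite{LJS} reaches a similar situation through the Donoho--Stark uncertainty principle~\cite{DS}, and tries all $n^{O(\log s)}$ corrections. We prove a conditional entropic form of that principle, which also helps to locate the errors. If the current matrix has more than $s$ large entries, then a constant fraction of the wrong qubits lies in a computable set of size $O(\log s)$. We branch on that set and repeat. The number of errors decays geometrically, so the search tree has polynomial size, by the same counting as in the closest-string algorithm of Ma and Sun~\cite{MaSun}.

\section{Preliminaries}\label{sec:prelim}

We assume $s\ge2$ and $0<\eps,\delta<1$. Entropies are in nats. For matrices, $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\op$, and $\|\cdot\|_{\max}$ are the trace, Frobenius, operator, and largest-entry norms. The runtimes of our algorithms count arithmetic operations, with standard linear algebra taking polynomial time.

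The hidden basis is always $B$, with vectors $\ket{\phi_x}=\bigotimes_i\ket{\phi^{(i)}_{x_i}}$. We put $p(x):=\bra{\phi_x}\rho\ket{\phi_x}$ and $S:=\{x:p(x)>0\}$. Then $|S|\le s$, and positivity gives
\begin{equation}\label{eq:support}
\rho\preceq\sum_{x\in S}\ket{\phi_x}\bra{\phi_x}.
\end{equation}
Let $\rho_k$ be the marginal on the first $k$ qubits. Its range lies in the span of the at most $s$ product vectors indexed by the length-$k$ prefixes of $S$.

The \emph{angle} between two single-qubit bases is the angle $\varphi\in[0,\pi/2]$ between their Bloch axes. For any labeling of the first basis, we can label the second and choose phases so that the change of basis is the real rotation by $\varphi/2$. For product bases with local angles $\varphi_i$, define
\begin{equation}
\Delta(B,C):=\sum_it_i^2,\qquad t_i:=\tan(\varphi_i/2)\in[0,1].
\end{equation}

We quote three results.

\begin{fact}[Selected-entry tomography {\cite[Theorem~4.1]{LJS}}]\label{fact:entry}
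For any state $\rho$, known product basis $C$, and strings $y,y'$, the entry $[\rho]_C(y,y')$ can be estimated to error $\eta$, with probability $1-\delta$, by product-basis measurements on $O(\eta^{-2}\ln(4/\delta))$ copies. Processing takes $O(n)$ time per copy.
\end{fact}

\begin{fact}[Gentle measurement; see {\cite[Lemma~3.3]{LJS}}]\label{fact:gentle}
For a state $\rho$ and an orthogonal projector $\Pi$, we have $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-\Tr(\Pi\rho)}$.
\end{fact}

\begin{fact}[MPS rounding~\cite{Oseledets}]\label{fact:round}
Given an MPS $\Phi$ on $n+1$ sites, one can compute in polynomial time an MPS $\Phi'$ of bond dimension at most $s$ such that $\|\Phi-\Phi'\|_2\le\sqrt n\,\|\Phi-\Psi\|_2$ for every vector $\Psi$ with Schmidt rank at most $s$ across each of the $n$ cuts.
\end{fact}

We also use two elementary sampling bounds. First, $\lceil\tau^{-1}\ln(1/(\tau\delta))\rceil$ samples from a distribution contain every outcome of probability at least $\tau$, except with probability $\delta$. This is a union bound over at most $1/\tau$ outcomes. Second, suppose a known product vector $a$ on some of the qubits occurs with probability at least $p_0$. Then the Bloch vector of any other qubit, conditioned on $a$, can be estimated to Euclidean error $\beta$ from $O(p_0^{-1}\beta^{-2}\ln(2/\delta))$ copies. One measures in a product basis containing $a$, measures a Pauli operator on the extra qubit, and discards the runs in which $a$ did not occur.

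Every estimate uses fresh copies. We divide the failure probability evenly among the phases of an algorithm, and among the estimates within a phase, at a logarithmic cost. In the correctness proofs we may therefore assume that every estimate whose hypotheses hold is accurate.

\section{Entrywise tomography}\label{sec:entry}

The two lemmas in this section are convenient variants of the sampling and thresholding procedures in Ref.~\cite{LJS}. They hold for arbitrary states.

\begin{lemma}[Estimating all entries]\label{lem:all}
Given a product basis $C$ and $0<\eta<1$, with $\poly(n,1/\eta,\ln(1/\delta))$ copies and time one can list the nonzero entries of a Hermitian matrix $M$ such that, with probability $1-\delta$, we have $\|M-[\rho]_C\|_{\max}\le\eta$ and $M$ vanishes wherever $[\rho]_C$ does.
\end{lemma}

\begin{proof}
Sample in $C$ to obtain a set $T$ containing every string of probability at least $\eta^2$. By positivity, the entries outside $T\times T$ have modulus at most $\eta$, and we set them to zero. Estimate the remaining entries to error $\eta/2$ by Fact~\ref{fact:entry}, take the Hermitian part, and erase all estimates of modulus at most $\eta/2$.
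\end{proof}

\begin{lemma}[Testing a basis]\label{lem:test}
Let $\eta:=\eps^2/(100s^2)$, and let $M$ satisfy the conclusion of Lemma~\ref{lem:all}. Define $\widehat\rho$ by keeping the entries of $M$ of modulus greater than $2\eta$. Accept $C$ if at most $s$ entries are kept and $\Tr\widehat\rho\ge1-4s\eta$. Then:
\begin{enumerate}
\item If $\|[\rho]_C-\sigma\|_{\max}\le\eta$ for a density matrix $\sigma$ with at most $s$ nonzero entries, then $C$ is accepted.
\item If $C$ is accepted, then $\|\widehat\rho-\rho\|_1\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write all operators in $C$. In the first case $\|M-\sigma\|_{\max}\le2\eta$. Hence every kept entry lies in the support of $\sigma$, and $\|\widehat\rho-\sigma\|_{\max}\le4\eta$. Both acceptance conditions follow.

For the second claim, let $\Pi$ project onto the at most $s$ basis vectors that index nonzero rows of the Hermitian matrix $\widehat\rho$. Since $\|\widehat\rho-\rho\|_{\max}\le3\eta$, we have $\Tr(\Pi\rho)\ge1-7s\eta$ and $\|\widehat\rho-\Pi\rho\Pi\|_1\le3s^2\eta$. By Fact~\ref{fact:gentle}, the total error is at most $2\sqrt{7s\eta}+3s^2\eta\le\eps$.
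\end{proof}

\section{Learning with a heavy product state}\label{sec:A}

We state Algorithm~A and its guarantee, prove the three ingredients outlined in Section~\ref{sec:overview}, and then account for the estimation errors.

\subsection{Explicit algorithm and result}

For $\widehat{\mathbf r}\in\mathbb R^3$, define a single-qubit measurement $\mathsf M(\widehat{\mathbf r})$ as follows. If $\|\widehat{\mathbf r}\|_2\ge1/2$, it is the projective measurement along $\widehat{\mathbf r}$. Otherwise, it measures one of the three Pauli operators, chosen uniformly, and reports both the choice and the result. In either case its POVM elements have the form $\omega\ket a\bra a$, with $a$ a unit vector and $\omega\in\{1,1/3\}$.

A \emph{branch of length $k$} is a pair $(\omega,a)$, where $0<\omega\le1$ and $a$ is a unit product vector on the first $k$ qubits. Its \emph{probability} is $\omega\bra a\rho_k\ket a$. The parameters are
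\begin{equation}\label{eq:paramA}
\beta:=\frac1{20n},\quad p_0:=\frac1{2s^{16}},\quad\Gamma:=s^{347},\quad
\eps_1:=\frac{\eps^2}{64n},\quad\tau:=\frac{\eps_1^2}{64n^2s\Gamma^2},\quad\xi:=\frac{\eps_1\tau^4}{64n}.
\end{equation}

\begin{itemize}
\item\textbf{Step 1: Find a rough basis.} Let $\mathcal L_0$ contain the empty branch with weight $1$. For $k=1,\dots,n$, process each $(\omega,a)\in\mathcal L_{k-1}$ as follows.
\begin{itemize}
\item[(a)] Estimate the Bloch vector of qubit $k$ conditioned on $a$, to error $\beta$. Call the estimate $\widehat{\mathbf r}$.
\item[(b)] For each element $\omega'\ket{a'}\bra{a'}$ of $\mathsf M(\widehat{\mathbf r})$, estimate the probability of $(\omega\omega',a\otimes a')$ to error $p_0/4$. Put this branch in $\mathcal L_k$ if the estimate is at least $p_0/2$.
\end{itemize}
Abort if a list is empty or has more than $4/p_0$ members. Otherwise, take any $(\omega,a)\in\mathcal L_n$ and let $C$ be a product basis containing $a$. Steps~2 and~3 write all matrices in $C$.

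\item\textbf{Step 2: Estimate the marginals on likely prefixes.} Measure $N_0:=\lceil\tau^{-1}\ln(3n/(\tau\delta))\rceil$ copies in $C$. For $0\le k\le n$, let $T_k$ be the set of observed prefixes of length $k$. For $k\ge1$, put $T_k^+:=T_{k-1}\times\{0,1\}\supseteq T_k$, and use Fact~\ref{fact:entry} to obtain a matrix $\widehat\Sigma_k\succeq0$ with
\begin{equation}\label{eq:Sigma}
\|\widehat\Sigma_k-\Sigma_k\|_1\le\xi,\qquad\Sigma_k:=\rho_k[T_k^+,T_k^+].
\end{equation}

\item\textbf{Step 3: Assemble and round.} Define
\begin{equation}\label{eq:cores}
\widehat A_k:=\widehat\Sigma_k[T_k^+,T_k]\bigl(\widehat\Sigma_k[T_k,T_k]+\tau I\bigr)^{-1},\qquad
\widehat L:=\widehat A_1\cdots\widehat A_n,\qquad\widehat R:=\widehat\Sigma_n[T_n,T_n].
\end{equation}
Here $\widehat A_k$ maps $\mathbb C^{T_k}$ to $\mathbb C^{T_{k-1}}\otimes\mathbb C^2$, where the second factor is qubit $k$. In a product it acts as the identity on the later qubits. Since $|T_0|=1$, the map $\widehat L$ takes $\mathbb C^{T_n}$ to $(\mathbb C^2)^{\otimes n}$. Regard $\widehat L\widehat R^{1/2}$ as an MPS whose ancilla site is the column index, without expanding the product. Normalize it, round it by Fact~\ref{fact:round}, normalize again, and return it.
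\end{itemize}

\begin{theorem}[Algorithm A; arbitrary product basis]\label{thm:A}
Let $\rho$ be supported on the span of at most $s$ vectors of an unknown product basis, as every $s$-sparse state is. With probability at least $1-\delta$, Algorithm~A returns an MPS purification, of bond dimension at most $s$, of a state $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\eps$. It makes only product-basis measurements, and both its number of copies and its classical runtime are
\[
\poly\bigl(n,s,1/\eps,\ln(1/\delta)\bigr).
\]
\end{theorem}

\subsection{Finding a heavy product state}

The next lemma compares $\mathsf M(\widehat{\mathbf r})$ with a measurement along an arbitrary axis, in the presence of arbitrary classical side information. The rule $\mathsf M$ knows neither of them.

\begin{lemma}[One-qubit entropy comparison]\label{lem:one}
Let $Z$ be a finite random variable. Suppose a qubit has Bloch vector $\mathbf r_z$ given $Z=z$, and put $\mathbf r:=\E\,\mathbf r_Z$. Let $X$ be the outcome of measuring the qubit along a unit vector $\mathbf n$. Let $Y$ be the outcome of applying $\mathsf M(\widehat{\mathbf r})$ instead, where $\|\widehat{\mathbf r}-\mathbf r\|_2\le\beta\le1/20$. Then
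\begin{equation}
H(Y)\le16\bigl[H(X\mid Z)+I(Y;Z)\bigr]+7\beta.
\end{equation}
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $g(u)$ be the binary entropy of $(1-\sqrt{1-u})/2$, and set $g(u):=\ln2$ for $u>1$. This is the function in Wootters' formula for entanglement of formation~\cite{Wootters}. Measuring a Bloch vector $\mathbf v$ along $\mathbf n$ produces entropy $g(1-(\mathbf v\cdot\mathbf n)^2)$. For $u=c^2\in(0,1)$ and $\zeta=\sqrt{1-u}$, differentiation gives
\[
g'(u)=\frac{\operatorname{artanh}\zeta}{2\zeta},\qquad
\frac{d^2}{dc^2}\,g(c^2)=\frac{\operatorname{artanh}\zeta-\zeta}{\zeta^3}\ge0.
\]
The first expression is positive and decreases with $u$. So $g$ is nondecreasing and concave on $[0,\infty)$, and it is subadditive because $g(0)=0$. The second shows that $c\mapsto g(c^2)$ is convex on $[0,1]$. In particular,
\begin{equation}\label{eq:g}
c^2\ln2\le g(c^2)\le c\ln2\qquad(0\le c\le1).
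\end{equation}
Put $c_z:=\sqrt{1-(\mathbf r_z\cdot\mathbf n)^2}$ and $\bar c:=\E\,c_Z$. Then $H(X\mid Z)=\E\,g(c_Z^2)\ge g(\bar c^2)$ by convexity.

\emph{Case 1: $\|\widehat{\mathbf r}\|_2\ge1/2$.} Let $\mathbf m:=\widehat{\mathbf r}/\|\widehat{\mathbf r}\|_2$, and let $\varphi$ be the angle between the axes $\mathbf m$ and $\mathbf n$. The component of $\mathbf r_z$ orthogonal to $\mathbf n$ has length at most $c_z$. Averaging gives $\|\widehat{\mathbf r}\|_2\sin\varphi\le\bar c+\beta$, so $\sin\varphi\le2\bar c+2\beta$.

For real unit vectors, $\sqrt{1-(\mathbf u\cdot\mathbf v)^2}=\|\mathbf u\mathbf u^T-\mathbf v\mathbf v^T\|_\op$ obeys the triangle inequality. Apply it in $\mathbb R^4$, after extending $\mathbf r_z$ to a unit vector and padding $\mathbf m$ and $\mathbf n$ with a zero. This gives
\[
c_z':=\sqrt{1-(\mathbf r_z\cdot\mathbf m)^2}\le c_z+\sin\varphi\le c_z+2\bar c+2\beta.
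\]
By Cauchy--Schwarz, $(c_z')^2\le5c_z^2+10\bar c^2+10\beta^2$. Monotonicity, subadditivity, and Eq.~\eqref{eq:g} now yield
\[
H(Y\mid Z)=\E\,g\bigl((c_Z')^2\bigr)\le5\,\E\,g(c_Z^2)+10g(\bar c^2)+10g(\beta^2)\le15H(X\mid Z)+7\beta.
\]
Adding $I(Y;Z)$ proves the claim.

\emph{Case 2: $\|\widehat{\mathbf r}\|_2<1/2$.} The choice of Pauli operator is independent of $Z$. Applying Pinsker's inequality to each of the three choices gives
\[
I(Y;Z)\ge\tfrac16\,\E\|\mathbf r_Z-\mathbf r\|_2^2\ge\tfrac16\bigl[\E(\mathbf r_Z\cdot\mathbf n)^2-(\mathbf r\cdot\mathbf n)^2\bigr].
\]
By Eq.~\eqref{eq:g}, $H(X\mid Z)\ge\frac16[1-\E(\mathbf r_Z\cdot\mathbf n)^2]$. Since $\|\mathbf r\|_2\le0.55$, we conclude that
\[
16\bigl[H(X\mid Z)+I(Y;Z)\bigr]\ge\tfrac{16}6(1-0.55^2)=1.86>\ln6\ge H(Y).\qedhere
\]
\end{proof}

\begin{lemma}[The rough basis]\label{lem:rough}
If its estimates are accurate, Step~1 does not abort, and $\Delta(B,C)\le20\log_2s$.
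\end{lemma}

\begin{proof}
Every retained branch has probability at least $p_0/4$. Branches of the same length are distinct outcomes of one measurement, so no list has more than $4/p_0$ members.

Fix the estimates made by the algorithm, and consider the following measurement of a hypothetical fresh copy, one qubit at a time. After a branch that the algorithm processed, use the measurement it chose there. After any other branch of positive probability, use $\mathsf M(\mathbf r)$ with the exact conditional Bloch vector $\mathbf r$. Call the outcomes $Y_1,\dots,Y_n$.

For each $k$, consider also the hybrid experiment that obtains $Y_{\le k}$ in this way and measures the remaining qubits in $B$, with outcomes $X_{>k}$. Define
\[
E_k:=H(X_{>k}\mid Y_{\le k}),\qquad\text{so that}\qquad E_0\le\ln s,\quad E_n=0.
\]
Condition on a value of $Y_{<k}$ and set $Z:=X_{>k}$. The distribution of $Z$ does not depend on how qubit $k$ is measured. Under this conditioning, therefore,
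\[
H(X_k\mid Z)+I(Y_k;Z)=H(X_k,Z)-H(Z\mid Y_k).
\]
Apply Lemma~\ref{lem:one} and average over $Y_{<k}$ to get $H(Y_k\mid Y_{<k})\le16(E_{k-1}-E_k)+7\beta$. Summing over $k$,
\[
H(Y_1,\dots,Y_n)\le16\ln s+\tfrac7{20}\le\ln(1/p_0).
\]
Hence some full branch has probability at least $p_0$. So do all of its prefixes, and by induction on $k$ they are all retained. Thus no list is empty.

The vector chosen at the end satisfies $\bra a\rho\ket a\ge p_0/4$. By Eq.~\eqref{eq:support}, some $x\in S$ has
\[
\frac1{8s^{17}}\le|\langle a|\phi_x\rangle|^2\le\prod_i\frac1{1+t_i^2}\le2^{-\Delta(B,C)},
\]
where we used $1+u\ge2^u$ on $[0,1]$. Therefore $\Delta(B,C)\le17\log_2s+3\le20\log_2s$.
\end{proof}

\subsection{Sparse vectors in a nearby basis}

Each vector of $B$ has a large coordinate in $C$. We now show that a superposition of $s$ of them cannot cancel all large coordinates. We write $[v]_C$ for the coordinate vector of $v$ in $C$.

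\begin{lemma}[A large coordinate survives]\label{lem:spike}
Let $B,C$ be product bases on any number of qubits, and put $\Delta:=\Delta(B,C)$. If $v$ has at most $s$ nonzero coordinates in $B$, then
\begin{equation}
\|v\|_2\le8s^{7/2}\,2^{17\Delta}\,\|[v]_C\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Assume $v\ne0$. Take $B$ as the computational basis, labeled so that a coordinate of $v$ of largest modulus sits at the all-zero string. Identify strings with subsets of the qubits, so that this coordinate is $v_\varnothing$. Choose phases, and label $C$, so that on qubit $i$
\[
\bra{0'}=\frac{\bra0+t_i\bra1}{\sqrt{1+t_i^2}},\qquad\bra{1'}=\frac{-t_i\bra0+\bra1}{\sqrt{1+t_i^2}},
\]
where primes denote the vectors of $C_i$. Put $K:=\lceil16\Delta+2\log_2s+1\rceil$. Let $\mathcal D$ be the family of all subsets of those $x$ with $v_x\ne0$ and $|x|\le K$. Then $\varnothing\in\mathcal D$ and $|\mathcal D|\le s2^K$. Define
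\[
\bra\Lambda:=\sum_{U\in\mathcal D}\ \bigotimes_{i\in U}\bigl(-t_i\bra1\bigr)\otimes\bigotimes_{i\notin U}\bigl(\bra0+t_i\bra1\bigr).
\]
Evaluating on a vector of $B$ gives
\[
\langle\Lambda|x\rangle=\Bigl(\prod_{i\in x}t_i\Bigr)\sum_{U\in\mathcal D,\ U\subseteq x}(-1)^{|U|}.
\]
This equals $1$ for $x=\varnothing$. It vanishes if $v_x\neq0$ and $0<|x|\le K$, because then every subset of $x$ is in $\mathcal D$. If $|x|>K$, the inequality of arithmetic and geometric means gives
\[
\prod_{i\in x}t_i\le(\Delta/|x|)^{|x|/2}\le4^{-K},\qquad\text{so}\qquad|\langle\Lambda|x\rangle|\le s2^{-K}\le\frac1{2s}.
\]
Since $|v_x|\le|v_\varnothing|$ for all $x$, it follows that
\begin{equation}\label{eq:lower}
|\langle\Lambda|v\rangle|\ge\frac{|v_\varnothing|}2\ge\frac{\|v\|_2}{2\sqrt s}.
\end{equation}

Next expand $\bra\Lambda$ in $C$. Its local factors are
\[
\bra0+t_i\bra1=\sqrt{1+t_i^2}\,\bra{0'},\qquad t_i\bra1=\frac{t_i^2\bra{0'}+t_i\bra{1'}}{\sqrt{1+t_i^2}}.
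\]
Because $t_i\le1$, the coefficients of each have $\ell_1$ norm at most $\sqrt{1+t_i^2}$. This norm is multiplicative under tensor products, so
\[
|\langle\Lambda|v\rangle|\le|\mathcal D|\,e^{\Delta/2}\,\|[v]_C\|_\infty\le4s^3\,2^{17\Delta}\,\|[v]_C\|_\infty.
\]
Combining this with Eq.~\eqref{eq:lower} finishes the proof.
\end{proof}

Restricting both bases to the first $k$ qubits cannot increase $\Delta$, and every vector in the range of $\rho_k$ has at most $s$ nonzero coordinates in the hidden basis. Since $8s^{7/2}s^{340}\le\Gamma$, Lemmas~\ref{lem:rough} and~\ref{lem:spike} give
\begin{equation}\label{eq:spike}
\|v\|_2\le\Gamma\,\|[v]_C\|_\infty\qquad\text{for all $k$ and all $v$ in the range of $\rho_k$.}
\end{equation}

\subsection{Reconstruction from likely prefixes}

Let $A_k$, $L$, and $R$ be defined by Eq.~\eqref{eq:cores} with the exact matrices $\Sigma_k$ in place of their estimates.

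\begin{lemma}[Exact reconstruction]\label{lem:exact}
Suppose that Eq.~\eqref{eq:spike} holds and that each $T_k$ contains every $y$ with $\rho_k(y,y)\ge\tau$. Then
\begin{equation}
\|LRL^\dagger-\rho\|_1\le\eps_1/4,\qquad\|A_jA_{j+1}\cdots A_k\|_\op\le\tau^{-1/2}\quad\text{for all }j\le k.
\end{equation}
\end{lemma}

\begin{proof}
Fix a purification $\Psi$ of $\rho$. Let $\mathcal H_k$ be the space of the qubits $k+1,\dots,n$ together with the purifying system. Reshape $\Psi$ into a matrix $\Psi_k$ with rows indexed by $\{0,1\}^k$ and columns indexed by a basis of $\mathcal H_k$, so that $\rho_k=\Psi_k\Psi_k^\dagger$. Let $F_k$ and $F_k^+$ consist of the rows in $T_k$ and $T_k^+$, respectively. Then $F_k^+$ is a reshaping of $F_{k-1}$, and $F_0$ is $\Psi$ itself. Put
\[
J_k:=F_k^\dagger(F_kF_k^\dagger+\tau I)^{-1},\qquad Q_k:=J_kF_k,\qquad\text{so that}\qquad A_k=F_k^+J_k.
\]
The singular value decomposition of $F_k$, together with $\sigma/(\sigma^2+\tau)\le\tau^{-1/2}$, shows that
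\begin{equation}\label{eq:ridge}
0\preceq Q_k\preceq I,\qquad\|J_k\|_\op\le\tau^{-1/2},\qquad\|F_k(I-Q_k)\|_\op\le\sqrt\tau.
\end{equation}

Let $\mathcal Q_k$ denote right multiplication by $Q_k$, viewed as a linear map on $\mathcal H_k$ and extended by the identity to other tensor factors. It is a contraction. It commutes with $A_1,\dots,A_k$, which do not act on $\mathcal H_k$. As an identity of tensors, $A_kF_k=F_k^+Q_k$ reads $A_kF_k=\mathcal Q_kF_{k-1}$. Iterating gives
\begin{equation}\label{eq:push}
A_j\cdots A_kF_k=\mathcal Q_k\cdots\mathcal Q_jF_{j-1}.
\end{equation}
Now $A_j\cdots A_k=(A_j\cdots A_{k-1}F_k^+)J_k$. By Eq.~\eqref{eq:push}, the matrix in parentheses is a reshaping of $\mathcal Q_{k-1}\cdots\mathcal Q_jF_{j-1}$, where empty products are the identity. Its Frobenius norm is thus at most $1$, and Eq.~\eqref{eq:ridge} proves the second claim.

For the first claim, let $w$ be a unit vector and set $v:=\Psi_k(I-Q_k)w$, which lies in the range of $\rho_k$. If $y\in T_k$, then $|v_y|\le\sqrt\tau$ by Eq.~\eqref{eq:ridge}. If $y\notin T_k$, then row $y$ of $\Psi_k$ has norm less than $\sqrt\tau$, and again $|v_y|\le\sqrt\tau$. Equation~\eqref{eq:spike} therefore gives $\|\Psi_k(I-Q_k)\|_\op\le\Gamma\sqrt\tau$. This matrix has rank at most $s$, so
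\[
\|\Psi-\mathcal Q_k\Psi\|_2\le\Gamma\sqrt{s\tau}.
\]
By Eq.~\eqref{eq:push}, $LF_n=\mathcal Q_n\cdots\mathcal Q_1\Psi$. Telescoping this product of contractions,
\[
\|\Psi-LF_n\|_2\le\sum_{k=1}^n\|\Psi-\mathcal Q_k\Psi\|_2\le n\Gamma\sqrt{s\tau}=\eps_1/8.
\]
Both vectors have norm at most $1$, and their marginals on the qubits are $\rho$ and $LF_nF_n^\dagger L^\dagger=LRL^\dagger$. These marginals therefore differ by at most $\eps_1/4$ in trace norm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}

Allow failure probability $\delta/3$ for each of Step~1, the sampling in Step~2, and the estimates in Eq.~\eqref{eq:Sigma}. When all three succeed, the hypotheses of Lemma~\ref{lem:exact} hold.

\paragraph{Estimation errors.}
Both $\Sigma_k$ and $\widehat\Sigma_k$ are positive semidefinite, and $\|\Sigma_k\|_\op\le1$. The resolvent identity gives
\[
\|\widehat A_k-A_k\|_\op\le\xi/\tau+\xi/\tau^2\le2\xi/\tau^2.
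\]
Expand $\widehat L$ by writing $\widehat A_k=A_k+(\widehat A_k-A_k)$. A term with $j$ error factors contains at most $j+1$ runs of consecutive exact factors, and Lemma~\ref{lem:exact} bounds each run by $\tau^{-1/2}$. Since $2n\xi\tau^{-5/2}\le1$,
\[
\|\widehat L-L\|_\op\le\tau^{-1/2}\bigl[(1+2\xi\tau^{-5/2})^n-1\bigr]\le4n\xi\tau^{-3}.
\]
In particular, $\|\widehat L\|_\op\le2\tau^{-1/2}$. Using $\|R\|_1\le1$ and $\|\widehat R-R\|_1\le\xi$, we obtain
\[
\|\widehat L\widehat R\widehat L^\dagger-LRL^\dagger\|_1
\le\|\widehat L\|_\op^2\,\xi+\bigl(\|\widehat L\|_\op+\|L\|_\op\bigr)\|\widehat L-L\|_\op
\le16n\xi\tau^{-4}=\eps_1/4.
\]
The positive operator $\widehat L\widehat R\widehat L^\dagger$ is thus within $\eps_1/2$ of $\rho$ in trace norm, and its normalization is within $\eps_1$.

\paragraph{Rounding.}
Let $\Phi$ be the normalized MPS $\widehat L\widehat R^{1/2}$, with the ancilla padded to dimension at least $s$. By the Fuchs--van de Graaf inequality and Uhlmann's theorem, $\rho$ has a purification $\Psi'$ on the same space with $\|\Phi-\Psi'\|_2\le\sqrt{\eps_1}$. Its Schmidt rank across cut $k$ is the rank of $\rho_k$, which is at most $s$. Fact~\ref{fact:round} gives
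\[
\|\Phi'-\Psi'\|_2\le(1+\sqrt n)\sqrt{\eps_1}\le\eps/4.
\]
Normalizing $\Phi'$ at most doubles this distance. Passing to the trace norm of the marginals at most doubles it again, so $\|\widehat\rho-\rho\|_1\le\eps$.

\paragraph{Resource bounds.}
Step~1 makes $O(n/p_0)$ estimates with error $\beta$ or $p_0/4$, and it conditions only on events of probability at least $p_0/4$. In Step~2, the matrix $\Sigma_k$ has dimension $d\le2N_0$. Estimate each entry to error $\xi/d^{3/2}$, take the Hermitian part, and erase the negative eigenvalues. The last two operations do not increase the Frobenius distance to $\Sigma_k$, which is at most $\xi/\sqrt d$. This gives Eq.~\eqref{eq:Sigma}. Step~3 is linear algebra on $O(n)$ matrices of dimension $O(N_0)$. All parameters in Eq.~\eqref{eq:paramA} and their inverses are bounded by fixed polynomials in $n$, $s$, and $1/\eps$, which proves the theorem.\qed

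\section{Proper learning with isolation}\label{sec:B}

We turn to learners that return a product basis and at most $s$ matrix entries. In this section the local bases are arbitrary.

\subsection{Explicit algorithm and result}

With $\eta$ as in Lemma~\ref{lem:test}, set
\begin{equation}
\nu:=\frac\eta{5n},\quad m:=\lfloor\log_{6/5}s\rfloor,\quad b:=\Bigl\lceil\log_{4/3}\frac{s^2}{\nu^2}\Bigr\rceil,\quad
\gamma:=\Bigl(\frac34\Bigr)^b,\quad p_1:=\frac{\gamma^m}{2^{m+1}s}.
\end{equation}
For each $j\ge1$, fix a set $\mathcal N_j$ of $O(4^{bj})$ single-qubit pure states such that every point of the Bloch sphere is within angle $2^{-bj}$ of one of them.

\begin{itemize}
\item\textbf{Step 1: Enumerate guesses.} A guess consists of nonnegative integers $m_1,\dots,m_n$ with sum at most $m$, and a state $a_i\in\mathcal N_{m_i}$ for each $i$ in $W:=\{i:m_i>0\}$. Write $a:=\bigotimes_{i\in W}a_i$.
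\item\textbf{Step 2: Complete each guess to a basis.} For $i\in W$, let $C_i$ be a basis containing $a_i$. For $i\notin W$, estimate the Bloch vector of qubit $i$ conditioned on $a$, and let $C_i$ be the basis along the estimate. Use enough copies to ensure error $\nu$ whenever $a$ has probability at least $p_1$. If no nonzero estimate is obtained, choose $C_i$ arbitrarily.
\item\textbf{Step 3: Test the candidates.} Apply Lemma~\ref{lem:test} to each candidate $C$. Return the first accepted basis and its matrix $\widehat\rho$.
\end{itemize}

\begin{theorem}[Algorithm B; arbitrary product basis]\label{thm:B}
Let $\rho$ be $s$-sparse. With probability at least $1-\delta$, Algorithm~B returns a product basis and an operator $\widehat\rho$ with at most $s$ nonzero entries in it, such that $\|\widehat\rho-\rho\|_1\le\eps$. It makes only product-basis measurements, and both its number of copies and its classical runtime are
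\[
(ns/\eps)^{O(\log s)}\polylog(2/\delta).
\]
\end{theorem}

\subsection{Isolating one bitstring}

In the next lemma, $m_i$ specifies how precisely the basis of qubit $i$ must be guessed. The total precision is what determines the number of guesses.

\begin{lemma}[Weighted isolation]\label{lem:iso}
There are $x^\star\in S$ and nonnegative integers $m_1,\dots,m_n$ with sum at most $m$ such that $p(x^\star)\ge\gamma^m/s$ and
\begin{equation}\label{eq:iso}
p(x)\prod_{i:\,x_i\ne x_i^\star}4^{-bm_i}\le\gamma\,p(x^\star)\qquad\text{for all }x\ne x^\star.
\end{equation}
\end{lemma}

\begin{proof}
Start with the weights $u(x):=p(x)^{1/b}$ on $S$ and with all $m_i=0$. Repeat the following step as long as two distinct strings have weight at least $\frac34\max u$. Choose a coordinate $i$ on which they differ, and split $S$ according to bit $i$. Divide by $4$ all weights on the side with larger total weight, breaking ties arbitrarily, and increase $m_i$ by one.

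A step multiplies $\sum_xu(x)$ by at most $5/8$. One of the two chosen strings is untouched, so $\max u$ is multiplied by at least $3/4$. The ratio $\sum_xu(x)/\max u$ is therefore multiplied by at most $5/6$. This ratio always lies in $[1,s]$, so there are at most $m$ steps.

Let $x^\star$ maximize the final weights. Then $p(x^\star)^{1/b}\ge u(x^\star)\ge(3/4)^ms^{-1/b}$, which gives the bound on $p(x^\star)$. A step on coordinate $i$ leaves $u(x)/u(x^\star)$ unchanged if $x_i=x_i^\star$, and otherwise lowers it by a factor of at most $4$. At termination, every $x\in S\setminus\{x^\star\}$ thus satisfies
\[
\Bigl(\frac{p(x)}{p(x^\star)}\Bigr)^{1/b}\prod_{i:\,x_i\ne x_i^\star}4^{-m_i}\le\frac{u(x)}{u(x^\star)}<\frac34.
\]
Raising this to the power $b$ proves Eq.~\eqref{eq:iso}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

Consider the guess that uses the integers of Lemma~\ref{lem:iso}, with each $a_i$ within Bloch angle $2^{-bm_i}$ of $\phi^{(i)}_{x_i^\star}$. For $i\in W$ we then have
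\[
|\langle a_i|\phi^{(i)}_{1-x_i^\star}\rangle|\le2^{-bm_i}\,|\langle a_i|\phi^{(i)}_{x_i^\star}\rangle|,\qquad|\langle a_i|\phi^{(i)}_{x_i^\star}\rangle|^2\ge\frac12.
\]
Write a purification of $\rho$ as $\sum_{x\in S}\ket{\phi_x}\ket{e_x}$, where $\|e_x\|_2^2=p(x)$. Apply $\bra a$ to the qubits in $W$, and let $\psi_x$ be the image of the term indexed by $x$. By Eq.~\eqref{eq:iso}, $\|\psi_x\|_2\le\sqrt\gamma\,\|\psi_{x^\star}\|_2$ for all $x\ne x^\star$. Since $s\sqrt\gamma\le\nu$,
\begin{equation}\label{eq:dominant}
\Bigl\|\sum_{x\ne x^\star}\psi_x\Bigr\|_2\le\nu\,\|\psi_{x^\star}\|_2.
\end{equation}
The probability of $a$ is thus at least $(1-\nu)^22^{-m}p(x^\star)\ge p_1$, and the estimates in Step~2 have error at most $\nu$.

By Eq.~\eqref{eq:dominant}, the angle between the postselected vector and $\psi_{x^\star}$ has sine at most $\nu$. The corresponding states differ by at most $2\nu$ in trace norm. In $\psi_{x^\star}$, each qubit $i\notin W$ is in the pure state $\phi^{(i)}_{x_i^\star}$. The estimated Bloch vector of that qubit is therefore within $3\nu$ of a unit vector along the axis of $B_i$, so $\varphi_i\le\arcsin(3\nu)\le5\nu=\eta/n$. For $i\in W$ we also have $\varphi_i\le2^{-b}\le\eta/n$.

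After a choice of labels and phases, which does not affect sparsity, $[\rho]_C=V[\rho]_BV^\dagger$ for a unitary $V$ with $\|V-I\|_\op\le\sum_i\varphi_i/2\le\eta/2$. Hence $\|[\rho]_C-[\rho]_B\|_{\max}\le\eta$. By Lemma~\ref{lem:test}, this candidate is accepted, and every accepted candidate gives error at most $\eps$.

The number of guesses is at most $(n+1)^m\,2^{O(m)}\,4^{bm}$. Since $m=O(\log s)$ and $b=O(\log(ns/\eps))$, both this number and $1/p_1$ are $(ns/\eps)^{O(\log s)}$. Each guess costs $\poly(n,s,1/\eps,1/p_1,\ln(1/\delta))$ copies and time, including the overhead of a union bound over all guesses.\qed

\section{Proper learning with entropy-guided search}\label{sec:C}

In this section $B\in\mathcal A^n$ for a fixed finite set $\mathcal A$, and implicit constants may depend on $\mathcal A$. We may assume that $\mathcal A$ has at least two members and that their Bloch axes are distinct. Let $\varphi_0>0$ be the smallest angle between two of them. Vectors from distinct members have overlap at most $e^{-\kappa}$, where $\kappa:=-\ln\cos(\varphi_0/2)\in(0,\frac12\ln2]$.

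\subsection{Explicit algorithm and result}

Set
\begin{equation}
\begin{gathered}
h_0:=\Bigl\lceil\frac{20\log_2s}{\tan^2(\varphi_0/4)}\Bigr\rceil,\qquad s':=16^{h_0}s=s^{O(1)},\qquad\alpha:=\frac\kappa{\ln4},\\
\theta:=\frac\eps{3s'},\qquad\eta':=\theta\Bigl(\frac\kappa{16s'}\Bigr)^2.
\end{gathered}
\end{equation}
We write a matrix position $(y,y')$ as a word $e=(e_1,\dots,e_n)$ over four letters, with $e_i=(y_i,y_i')$. For a nonzero matrix $M$, let $E$ be a random position drawn with probability proportional to
\[
w_M(e):=\min\{1,|M_e|^2/\theta^2\},\qquad\text{and define}\qquad H_i(M):=H(E_i\mid E_{<i}).
\]

\begin{itemize}
\item\textbf{Step 1: Find an initial basis.} Run Step~1 of Algorithm~A, and replace each local basis by a nearest member of $\mathcal A$. Call the result $C^0$.
\item\textbf{Step 2: Search.} Call $\mathsf{Search}(C^0,h)$ for $h=0,\dots,h_0$, where $\mathsf{Search}(C,h)$ does the following.
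\begin{itemize}
\item[(a)] Obtain $M$ from Lemma~\ref{lem:all} in the basis $C$ with accuracy $\eta'$. If at most $s$ entries have modulus greater than $2\theta$, output $C$ with these entries and halt the algorithm.
\item[(b)] If $h=0$, return to the caller. Otherwise compute $K:=\{i:H_i(M)\ge3\kappa/4\}$.
\item[(c)] For every $J\subseteq K$ with $\alpha h\le|J|\le h$, and every $C'\in\mathcal A^n$ that agrees with $C$ outside $J$, call $\mathsf{Search}(C',h-|J|)$.
\end{itemize}
\end{itemize}

\begin{theorem}[Algorithm C; finite set of single-qubit bases]\label{thm:C}
Let $\rho$ be $s$-sparse in an unknown basis in $\mathcal A^n$. With probability at least $1-\delta$, Algorithm~C returns a basis in $\mathcal A^n$ and an operator $\widehat\rho$ with at most $s$ nonzero entries in it, such that $\|\widehat\rho-\rho\|_1\le\eps$. It makes only product-basis measurements, and both its number of copies and its classical runtime are $\poly(n,s,1/\eps,\ln(1/\delta))$. The polynomial depends only on $\mathcal A$.
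\end{theorem}

\subsection{A conditional uncertainty principle}

\begin{lemma}[Wrong qubits carry entropy]\label{lem:unc}
Let $C\in\mathcal A^n$, $D:=\{i:C_i\ne B_i\}$, and $N:=[\rho]_C$. If $\sum_ew_N(e)\ge s$, then
\begin{equation}
\sum_{i\in D}H_i(N)\ge2\kappa|D|.
\end{equation}
In particular, at least $\alpha|D|$ qubits $i\in D$ have $H_i(N)\ge\kappa$.
\end{lemma}

\begin{proof}
Abbreviate $w:=w_N$ and $w_{\rm tot}:=\sum_ew(e)$. Partition the positions into blocks $f$ according to their letters outside $D$. Let $w(f)$ be the total weight of block $f$, and let $s_f$ be the number of nonzero entries of $[\rho]_B$ in it. Then $\sum_fs_f\le s$.

The change of basis conjugates each block separately, by a unitary on the qubits in $D$ whose entries have modulus at most $e^{-\kappa|D|}$. It preserves the Frobenius norm of the block, so Cauchy--Schwarz gives
\[
\max_{e\in f}|N_e|^2\le s_f\,\exp(-4\kappa|D|)\sum_{e\in f}|N_e|^2.
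\]
For a block of positive weight, put $\pi_f:=\max_{e\in f}w(e)/w(f)$. The ratio $w(e)/|N_e|^2$ is nonincreasing in $|N_e|$, so the last inequality implies $\pi_f\le s_f\exp(-4\kappa|D|)$. Since $w(e)\le1$, we also have $\pi_f\le1/w(f)$. Taking the geometric mean of the two bounds,
\[
H(E_D\mid E\in f)\ge\ln\frac1{\pi_f}\ge2\kappa|D|+\frac12\ln\frac{w(f)}{s_f}.
\]
Average over the blocks and apply the log-sum inequality:
\[
H(E_D\mid E_{[n]\setminus D})\ge2\kappa|D|+\frac12\sum_f\frac{w(f)}{w_{\rm tot}}\ln\frac{w(f)}{s_f}\ge2\kappa|D|+\frac12\ln\frac{w_{\rm tot}}s\ge2\kappa|D|.
\]
The left side is at most $\sum_{i\in D}H(E_i\mid E_{<i})$, by the chain rule and because conditioning reduces entropy. Finally, if exactly $j$ qubits of $D$ have $H_i(N)\ge\kappa$, then $2\kappa|D|\le\kappa|D|+j\ln4$, so $j\ge\alpha|D|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

\paragraph{Soundness.}
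A qubit is rounded incorrectly in Step~1 only if its angle to $B_i$ was at least $\varphi_0/2$. By Lemma~\ref{lem:rough}, $C^0$ therefore differs from $B$ on at most $h_0$ qubits. A chain of recursive calls changes at most $h_0$ more. For every visited basis $C$, the matrix $N=[\rho]_C$ thus has at most $4^{2h_0}s=s'$ nonzero entries. An output matrix vanishes outside these positions and is within $3\theta$ of $N$ on each of them. Its trace-norm error is at most $3\theta s'=\eps$.

\paragraph{Accuracy of the entropies.}
Consider a call that does not halt in part~(a). More than $s$ entries of $N$ then have modulus greater than $\theta$, so $\sum_ew_N(e)>s$. The weight of a position is a $(2/\theta)$-Lipschitz function of its entry. Hence the distributions defined by $M$ and $N$ live on a common set of at most $s'$ points and have $\ell_1$ distance at most $\chi:=4s'\eta'/\theta$. The same is true of their marginals.

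For $u,v\in[0,1]$ with $d:=|u-v|\le1/2$, we have $|u\ln u-v\ln v|\le d\ln(1/d)\le\sqrt d$. By Cauchy--Schwarz, corresponding marginals differ in entropy by at most $\sqrt{s'\chi}=\kappa/8$. Thus
\begin{equation}\label{eq:ent}
|H_i(M)-H_i(N)|\le\kappa/4\qquad\text{for all }i.
\end{equation}

\paragraph{Completeness.}
Say that a call $(C,h)$ is \emph{exact} if $C$ differs from $B$ on exactly $h$ qubits. One of the initial calls is exact. An exact call with $h=0$ halts, because $M$ then has at most $s$ nonzero entries. Suppose an exact call with $h\ge1$ does not halt in part~(a), and let $D$ be its set of wrong qubits. Lemma~\ref{lem:unc} and Eq.~\eqref{eq:ent} give $|D\cap K|\ge\alpha h$. Taking $J=D\cap K$ with the correct bases on $J$ yields an exact call with smaller $h$. By induction, the algorithm produces an output.

\paragraph{Resource bounds.}
Since $\sum_iH_i(M)\le\ln s'$, we have $|K|\le\ell:=\lceil2\kappa^{-1}\ln s'\rceil=O(\log s)$. Also $h_0\le\ell$. A call with $h\ge1$ has at most
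\[
\sum_{j\le h}\binom\ell j|\mathcal A|^j\le\Bigl(\frac{e\ell|\mathcal A|}h\Bigr)^h\le\exp\bigl[(2+\ln|\mathcal A|)\sqrt{h\ell}\,\bigr]
\]
children, where we used $\ln(\ell/h)\le\sqrt{\ell/h}$ and $h\le\sqrt{h\ell}$. At depth $d$ we have $h\le(1-\alpha)^d\ell$. The number of calls at any one depth of a search tree is therefore at most
\[
\exp\Bigl[(2+\ln|\mathcal A|)\,\ell\sum_{d\ge0}(1-\alpha)^{d/2}\Bigr]=s^{O(1)}.
\]
There are $h_0+1$ trees, each of depth at most $h_0$. Each call has polynomial cost, because $M$ is given by a polynomially long list of entries. A union bound over Step~1 and the $s^{O(1)}$ calls completes the proof.\qed

\section{Hardness of proper learning}\label{sec:hard}

Randomized ETH asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. By the sparsification lemma and the reductions of Impagliazzo, Paturi, and Zane~\cite{IPZ}, it rules out a randomized $2^{o(N)}$-time algorithm for 3-colorability of $N$-vertex graphs.

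In this section a learner is a classical randomized algorithm that can request copies of $\rho$ and measure their qubits individually. Time is counted in bit operations. Algorithm~B only needs numbers with polylogarithmically many bits, so its runtime bound also holds in this model. The reduction groups vertices into variables over a large alphabet, a standard step in ETH lower bounds~\cite{LMS}, and stores the value of each variable in the Bloch axis of one qubit.

\begin{theorem}[Proper learning needs quasipolynomial time]\label{thm:hard}
Assume randomized ETH. No learner running in time $n^{o(\log n)}$ has the following guarantee for all $s,1/\eps\le n$: given copies of an $s$-sparse $n$-qubit state $\rho$, with probability at least $2/3$ it returns a product basis and an operator $\widehat\rho$ with at most $s$ nonzero entries in it, such that $\|\widehat\rho-\rho\|_1\le\eps$. This holds even if $\rho$ is promised to be fully separable.
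\end{theorem}

\begin{proof}
\emph{Construction.} Pad a given graph to $k^2$ vertices, with $k\ge2$, and split them into $k$ groups of size $k$. Number the colorings of a group by $a\in\{0,\dots,q-1\}$, where $q:=3^k$. For $i<j$, call $(i,j,a,b)$ \emph{bad} if coloring group $i$ by $a$ and group $j$ by $b$ leaves a monochromatic edge within their union, and \emph{good} otherwise. Let $n_{\rm bad}$ and $n_{\rm good}$ count these tuples.

Let $P_a$ be the pure qubit state with Bloch vector $(\sin(a/q),0,\cos(a/q))$. The axes of distinct $P_a$ make angles of at least $1/q$. We form a list of $k$-qubit product states, in which every qubit not mentioned is in the state $I/2$.
\begin{itemize}
\item For each bad tuple, add one state with $P_a$ on qubit $i$ and $P_b$ on qubit $j$.
\item For each good tuple, add two copies of the state with $P_a$ on qubit $i$, and two copies of the state with $P_b$ on qubit $j$.
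\end{itemize}
Call the list $\sigma_1,\dots,\sigma_G$, so that $G\le2k^2q^2$. Define
\[
\begin{gathered}
s:=2^{k-2}\bigl[16n_{\rm bad}+32n_{\rm good}-12qk(k-1)\bigr],\\
\lambda:=2^{-k}(9q)^{-4},\qquad\eps:=\frac\lambda{2G},\qquad n:=\max\{s,\lceil1/\eps\rceil\}.
\end{gathered}
\]
Since $n_{\rm bad}+n_{\rm good}=\binom k2q^2$, the integer $s$ is positive and $n=2^{\Theta(k)}$. The input state is
\[
\rho:=\frac1G\sum_{\ell=1}^G\sigma_\ell\otimes\ket\ell\bra\ell,
\]
where the labels $\ket\ell$ are distinct computational basis states of the other $n-k$ qubits.

\emph{Counting entries.} In any basis, $I/2$ has two nonzero entries. The state $P_a$ has one nonzero entry in the basis along its axis, and four in all other bases. Accordingly, for $u_{ia}\in\{0,1\}$ with $\sum_au_{ia}\le1$ for every $i$, define
\begin{align}
N(u)&:=2^{k-2}\Bigl[\sum_{\rm bad}(4-3u_{ia})(4-3u_{jb})+\sum_{\rm good}\bigl(4(4-3u_{ia})+4(4-3u_{jb})\bigr)\Bigr]\nonumber\\
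&\phantom{:}=s+2^{k-2}\Bigl[12q(k-1)\Bigl(k-\sum_{i,a}u_{ia}\Bigr)+9\sum_{\rm bad}u_{ia}u_{jb}\Bigr].\label{eq:count}
\end{align}
The second line holds because every tuple, good or bad, has linear part $-12u_{ia}-12u_{jb}$, and each pair $(i,a)$ occurs in $q(k-1)$ tuples. Thus $N(u)\le s$ exactly when $u$ selects one coloring for every group and these form a proper coloring of the graph.

If the graph is 3-colorable, align the first $k$ local bases with the states $P_a$ selected by a proper coloring, and use the computational basis on the labels. Then $\rho$ has $N(u)=s$ nonzero entries, so it satisfies the promise.

\emph{Decoding.} Suppose that $\widehat\rho$ has at most $s$ nonzero entries in some product basis $C$, and $\|\widehat\rho-\rho\|_1\le\eps$. Set $u_{ia}:=1$ if the axis of $C_i$ is within angle $1/(4q)$ of the axis of $P_a$, and $u_{ia}:=0$ otherwise. Then $\sum_au_{ia}\le1$. If $u_{ia}=0$, all four entries of $P_a$ in $C_i$ have modulus at least $\sin^2(1/(8q))\ge(9q)^{-2}$. In every case, one entry is at least $1/2$. Hence there are at least $N(u)$ pairs $(\ell,e)$ such that the entry $\sigma_\ell(e)$, at position $e$ in the basis $(C_1,\dots,C_k)$, has modulus at least $\lambda$.

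It remains to show that rotating the label qubits cannot save entries. For a position $e=(y,y')$ on the first $k$ qubits, the corresponding block of $\rho$ is the operator
\[
\bra y\rho\ket{y'}=\frac1G\sum_\ell\sigma_\ell(e)\ket\ell\bra\ell
\]
on the labels. Each pair $(\ell,e)$ counted above gives it a singular value of at least $\lambda/G=2\eps$. The block $\bra y\widehat\rho\ket{y'}$ is within $\eps$ of it in operator norm, so its rank is at least the number of such $\ell$. In any basis, a matrix has at least as many nonzero entries as its rank. Summing over $e$ gives $N(u)\le s$. By Eq.~\eqref{eq:count}, rounding each of $C_1,\dots,C_k$ to the nearest axis of a state $P_a$ yields a proper coloring.

\emph{Simulation.} To simulate a copy of $\rho$, draw $\ell$ uniformly and sample the outcome on each qubit from the product state $\sigma_\ell\otimes\ket\ell\bra\ell$. This has $\poly(n)$ overhead, and $\poly(n)$ bits of precision make the total sampling error negligible. Run the learner up to its time bound, round its basis, and accept if the resulting coloring is proper. A 3-colorable graph is accepted with probability at least $2/3-o(1)$, and no other graph is ever accepted. The total time is $n^{o(\log n)}=2^{o(k^2)}$, which contradicts randomized ETH.
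\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Haah} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu, and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{OW} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem{Cramer} M.~Cramer et al. Efficient quantum state tomography. \emph{Nat. Commun.} 1:149, 2010.
\bibitem{Sen} A.~Sen. Learning sparse quantum states. arXiv:2609.12219, 2026.
\bibitem{LJS} S.~Lee, L.~Jiang, and K.~Sharma. Learning sparse quantum states from single-qubit measurements. arXiv:2609.35648, 2026.
\bibitem{Bakshi} A.~Bakshi et al. Learning the closest product state. \emph{STOC}, 2025.
\bibitem{Bao} Z.~Bao, J.~Helsen, and T.~Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979, 2026.
\bibitem{KM} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.} 22, 1993.
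\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow. Product-state approximations to quantum states. \emph{Commun. Math. Phys.} 342, 2016.
\bibitem{LZ} S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. \emph{STOC}, 2015.
\bibitem{DST} A.~De, M.~Saks, and S.~Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016.
\bibitem{OT} I.~Oseledets and E.~Tyrtyshnikov. TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.} 432, 2010.
\bibitem{Lidiak} A.~Lidiak, C.~Jameson, Z.~Qin, G.~Tang, M.~B.~Wakin, Z.~Zhu, and Z.~Gong. Quantum state tomography with tensor train cross approximation. arXiv:2207.06397, 2022.
\bibitem{Qin} Z.~Qin, A.~Lidiak, Z.~Gong, G.~Tang, M.~B.~Wakin, and Z.~Zhu. Error analysis of tensor-train cross approximation. \emph{NeurIPS}, 2022.
\bibitem{AD} S.~Arunachalam and A.~Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.
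\bibitem{WY} A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. \emph{FOCS}, 2012.
\bibitem{DS} D.~L.~Donoho and P.~B.~Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49, 1989.
\bibitem{MaSun} B.~Ma and X.~Sun. More efficient algorithms for closest string and substring problems. \emph{SIAM J. Comput.} 39(4):1432--1443, 2009.
\bibitem{Oseledets} I.~V.~Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33(5):2295--2317, 2011.
\bibitem{Wootters} W.~K.~Wootters. Entanglement of formation of an arbitrary state of two qubits. \emph{Phys. Rev. Lett.} 80:2245, 1998.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{LMS} D.~Lokshtanov, D.~Marx, and S.~Saurabh. Lower bounds based on the exponential time hypothesis. \emph{Bull. EATCS} 105, 2011.
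\end{thebibliography}

\end{document}
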